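# Smoothed Online Learning without Convexity: How the Optimal Competitive Ratio Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the known competitive ratios of smoothed online learning can be improved for non-convex hitting costs. The best existing guarantees are $2/\alpha$ for $\alpha$-polyhedral functions with $\alpha<1$, and $1+4/\lambda$ for $\lambda$-quadratic growth functions. Both belong to the naive approach, which plays the minimizer of each hitting cost.

For polyhedral functions, we characterize the optimal deterministic ratio of every metric space up to an absolute constant. In $\mathbb R^d$, it is $\Theta(\alpha^{-d/(d+1)})$.

For quadratic growth functions, we show that the optimal deterministic ratio is $\Theta(\lambda^{-1/2})$ on the line and $\Theta(\lambda^{-(d-1)/d})$ for $d\ge3$, with constants independent of $d$. In the plane, it is $\lambda^{-1/2}$ times a polylogarithmic factor. We prove that such a factor is unavoidable, but do not determine its exponent. Thus, the naive approach is order-optimal exactly when the dimension is at least logarithmic in $1/\alpha$ or $1/\lambda$. We also show that the improvements require memory.

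## 1 Introduction

Many sequential decisions are expensive to revise, such as the number of active servers in a data center (Lin et al., 2011) or the dispatch of a microgrid (Rutten et al., 2023). Smoothed online learning (SOL) models this by charging the learner for each change of decision.

Formally, the learner starts from a point $x_0$ of a domain $\mathcal X$. In round $t$, it observes a hitting cost $f_t:\mathcal X\to[0,\infty)$, chooses $x_t\in\mathcal X$, and pays $f_t(x_t)$ plus a switching cost $m(x_t,x_{t-1})$. An algorithm is $c$-competitive, where $c\ge1$, if

$$
\sum_{t=1}^T\big(f_t(x_t)+m(x_t,x_{t-1})\big)\le c\sum_{t=1}^T\big(f_t(u_t)+m(u_t,u_{t-1})\big) \tag{1}
$$

for all $T$, all hitting costs in the given class, and all comparators $u_1,\ldots,u_T\in\mathcal X$ with $u_0=x_0$.

Zhang et al. (2021) analyze the *naive approach*, $x_t=\arg\min_x f_t(x)$. Without using convexity, they prove that it is $\max(1,2/\alpha)$-competitive for $\alpha$-polyhedral functions and $(1+4/\lambda)$-competitive for $\lambda$-quadratic growth functions. They ask for lower bounds that would show whether it is really safe to ignore the switching cost. The extended version of their paper settles the case $\alpha\ge1$, and leaves both $\alpha<1$ and quadratic growth open (Zhang et al., 2026).

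We show that the answer is governed by the dimension. Our contributions, all for deterministic algorithms, are as follows.

- For polyhedral functions, the optimal ratio of a metric space is determined by the sizes and aspect ratios of its finite subsets. For every norm on $\mathbb R^d$, it is $\Theta(\alpha^{-d/(d+1)})$.
- For quadratic growth functions and $d\ge3$, the optimal ratio is $\Theta(\lambda^{-(d-1)/d})$.
- On the line, the optimal ratio under quadratic growth is $\Theta(\lambda^{-1/2})$, the same order as for convex functions. In the plane, it is larger by a factor between $\log^{1/4}(1/\lambda)$ and $\log^4(1/\lambda)$.
- Among memoryless algorithms, the naive approach is exactly optimal for polyhedral functions, and optimal up to a constant factor for quadratic growth functions.

The growth condition allows us to cut time into blocks of about $1/\alpha$ or $1/\sqrt\lambda$ rounds. Within a block, the learner searches a ball for a slowly moving comparator. Under the squared switching cost, the comparator can slip cheaply into a region that has already been searched, and the main difficulty is to control this at all scales.

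## 2 Related Work

We discuss earlier results on SOL, and then the techniques we take from metrical task systems.

### 2.1 Smoothed Online Learning

For convex polyhedral functions, Chen et al. (2018) obtain the dimension-free ratio $3+8/\alpha$. Goel et al. (2019) find the optimal ratio for $\lambda$-strongly convex functions, which has order $\lambda^{-1/2}$ for small $\lambda$. Their lower bound lets the comparator move slowly during a long quiet period, and we reuse this idea. For convex functions with quadratic growth, Zhang et al. (2021) prove a ratio of $1+2/\sqrt\lambda$, and He et al. (2026) determine the exact dimension-free value.

Without convexity, Lin et al. (2020) give the first analysis of the naive approach, which Zhang et al. (2021) sharpen. Lin et al. also use the minimizers to connect consecutive blocks when future costs are known. Our reduction is in a similar spirit, but uses no predictions. Zhang et al. (2026) show that adding the switching cost to the objective with a fixed weight cannot beat $2/\alpha$. Rutten et al. (2023) show that memory is needed to exploit untrusted predictions. Table 1 compares our results with the best upper bounds we know of.

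**Table 1: Deterministic Competitive Ratios in $\mathbb R^d$ without Convexity**

| Hitting cost | Dimension | Zhang et al. (2021) | Optimal ratio (this paper) |
|---|---|---|---|
| $\alpha$-polyhedral | $d\ge1$ | $2/\alpha$ | $\Theta(\alpha^{-d/(d+1)})$ |
| $\lambda$-quadratic growth | $d=1$ | $1+4/\lambda$ | $\Theta(\lambda^{-1/2})$ |
| $\lambda$-quadratic growth | $d=2$ | $1+4/\lambda$ | $\lambda^{-1/2}(\log\frac1\lambda)^{\Theta(1)}$ |
| $\lambda$-quadratic growth | $d\ge3$ | $1+4/\lambda$ | $\Theta(\lambda^{-(d-1)/d})$ |

### 2.2 Metrical Task Systems

With arbitrary hitting costs on an $n$-point metric space, the optimal deterministic ratio is $2n-1$ (Borodin et al., 1992). We use three classical tools from this area:

- work functions and doubling (Borodin and El-Yaniv, 1998);
- the weighted version of the work function algorithm (Burley, 1996);
- lower bounds that average over several offline players (Manasse et al., 1990).

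Our polyhedral result combines these tools with the reduction to blocks. The squared switching cost violates the triangle inequality and requires different algorithms.

## 3 Competitive Ratio

Throughout, $0<\alpha,\lambda<1$, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Algorithms are deterministic and have no computational restrictions. They know $\mathcal X$ and the growth parameter, but not $T$. All results hold for every starting point $x_0$.

### 3.1 Polyhedral Functions

Let $(\mathcal X,\rho)$ be a metric space, and let $m=\rho$.

**Definition 1** A function $f$ with minimizer $v$ is *$\alpha$-polyhedral* if $f(x)-f(v)\ge\alpha\rho(x,v)$ for all $x\in\mathcal X$.

Let $\mathrm{CR}_{\rm poly}(\mathcal X,\alpha)$ be the infimum of the ratios achievable for this class. For a finite set $S\subseteq\mathcal X$ with $|S|\ge2$, the *aspect ratio* $\Delta(S)$ is its diameter divided by its smallest pairwise distance. Define

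$$
Q=\max\left\{1,\ \sup_S\ \min\left(|S|,\frac1{\alpha\Delta(S)}\right)\right\}, \tag{2}
$$

and note that $1\le Q\le1/\alpha$.

**Theorem 1** *For every metric space, $\mathrm{CR}_{\rm poly}(\mathcal X,\alpha)=\Theta(Q)$.*

In a normed space, $Q$ can be evaluated explicitly.

**Theorem 2** *Equip $\mathbb R^d$ with any norm. For every $\mathcal X\subseteq\mathbb R^d$, we have $\mathrm{CR}_{\rm poly}(\mathcal X,\alpha)=O(\alpha^{-d/(d+1)})$. If $\mathcal X$ has nonempty interior, then*

$$
\mathrm{CR}_{\rm poly}(\mathcal X,\alpha)\ge\tfrac16\,\alpha^{-d/(d+1)}.
$$

**Remark:** On such a domain, the ratio $2/\alpha$ can be improved by a factor of order $\alpha^{-1/(d+1)}$, and no further. This factor is bounded exactly when $d=\Omega(\log\frac1\alpha)$.

### 3.2 Quadratic Growth Functions

Now let $\mathcal X\subseteq\mathbb R^d$ carry the Euclidean norm, and let $m(x,y)=\frac12\|x-y\|^2$.

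**Definition 2** A function $f$ with minimizer $v$ has *$\lambda$-quadratic growth* if $f(x)-f(v)\ge\frac\lambda2\|x-v\|^2$ for all $x\in\mathcal X$.

Let $\mathrm{CR}_{\rm quad}(\mathcal X,\lambda)$ be the corresponding optimal ratio. We first state the upper bounds.

**Theorem 3** *For every $\mathcal X\subseteq\mathbb R^d$,*

$$
\mathrm{CR}_{\rm quad}(\mathcal X,\lambda)=
\begin{cases}
O(\lambda^{-1/2}), & d=1,\\
O\big(\lambda^{-1/2}\log^4(2/\lambda)\big), & d=2,\\
O(\lambda^{-(d-1)/d}), & d\ge3.
\end{cases}
$$

The next theorem matches these bounds, except for the power of the logarithm.

**Theorem 4** *If $\mathcal X\subseteq\mathbb R^d$ has nonempty interior, then*

$$
\mathrm{CR}_{\rm quad}(\mathcal X,\lambda)=
\begin{cases}
\Omega(\lambda^{-1/2}), & d=1,\\
\Omega\big(\lambda^{-1/2}\log^{1/4}(2/\lambda)\big), & d=2,\\
\Omega(\lambda^{-(d-1)/d}), & d\ge3.
\end{cases}
$$

**Remark:** Zhang et al. (2021) reach $O(\lambda^{-1/2})$ by assuming convexity. By Theorems 3 and 4, this assumption can be dropped on the line and in no higher dimension. Their bound $1+4/\lambda$ has the optimal order exactly when $d=\Omega(\log\frac1\lambda)$.

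### 3.3 Memoryless Algorithms

An algorithm is *memoryless* if $x_t$ is a fixed function of $x_{t-1}$ and $f_t$. This includes the naive approach and the greedy rules that minimize $f_t(x)+\gamma\,m(x,x_{t-1})$.

**Theorem 5** *Suppose $\mathcal X\subseteq\mathbb R^d$ contains a segment of positive length. Every memoryless algorithm has ratio at least $2/\alpha$ for $\alpha$-polyhedral functions, and at least $2/\lambda$ for $\lambda$-quadratic growth functions.*

**Remark:** For polyhedral functions, Zhang et al. (2026, Proposition 1) prove this for greedy rules with a fixed $\gamma$. Theorem 5 shows that the obstruction is the lack of memory.

## 4 Algorithms

We first put both settings in one form. Subtracting $\min f_t$ from $f_t$ lowers both sums in (1) by the same amount, so it suffices to prove upper bounds when $\min f_t=0$. Under quadratic growth, we also double all costs and write $\rho$ for the Euclidean distance. From now on, with $v_t$ the minimizer of $f_t$,

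$$
f_t(v_t)=0,\qquad f_t(x)\ge\mu\rho(x,v_t)^p,\qquad m=\rho^p, \tag{3}
$$

where $(p,\mu)$ is $(1,\alpha)$ or $(2,\lambda)$. Set $L=\lceil\mu^{-1/p}\rceil$, so that $L\ge2$ and $1\le\mu L^p\le2^p$. We write $B(z,R)$ for the closed ball in $\mathcal X$.

### 4.1 The Meta-algorithm

**Definition 3** Let $z\in\mathcal X$ and $R>0$. A sequence $f_1,\ldots,f_n$ with $n\le L$ is *$(z,R)$-feasible* if there is a *witness* $u_1,\ldots,u_n\in\mathcal X$ with

$$
\rho(z,u_1)\le R,\qquad \sum_{t=1}^nf_t(u_t)+\sum_{t=2}^n\rho(u_t,u_{t-1})^p\le\frac{R^p}{L^{p-1}}. \tag{4}
$$

For $K\ge1$, a *$K$-subroutine* is an online algorithm that receives $(z,R)$ and, on every $(z,R)$-feasible sequence, outputs points of $B(z,10R)$ with

$$
\sum_{t=1}^nf_t(x_t)+\sum_{t=2}^n\rho(x_t,x_{t-1})^p\le KR^p.
$$

By Hölder's inequality, the path $z,u_1,\ldots,u_n$ of a witness has length at most $2R$.

The meta-algorithm divides time into blocks of $L$ rounds and assigns a center $z_k$ to block $k$. We set $z_1=x_0$. For $k\ge2$, we choose $z_k$ among the minimizers $v_t$ of block $k-1$, so that its total distance to these minimizers is smallest. Round $t$ of block $k$ proceeds as follows.

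1. Let $R_t$ be the infimum of the numbers $2^j$, $j\in\mathbb Z$, for which the functions seen so far in this block are $(z_k,2^j)$-feasible.
2. If $R_t=0$, play $z_k$.
3. Otherwise, simulate the subroutine with input $(z_k,R_t)$ from the start of the block, and play its latest output.

### 4.2 The Subroutine for Polyhedral Functions

Set $\varepsilon=4\alpha QR$. Let $S\ni z$ be a maximal subset of $B(z,2R)$ whose pairwise distances exceed $\varepsilon$. We will see that $|S|\le Q$. For $s\in S$, define

$$
g_t(s)=\inf_{x\in B(s,2\varepsilon)}f_t(x),\qquad W_0(s)=\rho(z,s),\qquad W_t(s)=\min_{s'\in S}\big[W_{t-1}(s')+g_t(s')+\rho(s,s')\big].
$$

Starting from $s_0=z$, choose

$$
s_t\in\arg\min_{s\in S}\big[W_t(s)+\tfrac12\rho(s,s_{t-1})\big], \tag{5}
$$

and output a point $x_t\in B(s_t,2\varepsilon)$ with $f_t(x_t)\le g_t(s_t)+\varepsilon$.

### 4.3 The Subroutines for Quadratic Growth Functions

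Translate and rescale so that $z=0$ and $R=1$. Define

$$
F_t=\{x\in\mathcal X:\ \|x\|\le2,\ f_t(x)\le1/L\}.
$$

By (4) and the Cauchy–Schwarz inequality, a witness satisfies

$$
u_t\in F_t,\qquad \|u_t-u_s\|\le\sqrt{|t-s|/L}. \tag{6}
$$

Both subroutines below choose $x_t\in F_t$. Their total hitting cost is therefore at most $1$, and only the switching cost needs attention.

**The line.** The work function algorithm may make long jumps, which are expensive when squared. We use it only as a guide, and walk toward it by the shortest available steps.

Replace $F_t$ by a finite subset that comes within $1/L$ of each of its points, and keep the name $F_t$. For $x\in\mathbb R$, let

$$
W_0(x)=|x|,\qquad W_t(x)=\min_{y\in F_t}\big[W_{t-1}(y)+|x-y|\big].
$$

The subroutine starts internally from $s_0=x_0=0$, and performs two steps in round $t$.

1. Move the guide to $s_t\in\arg\min_{y\in F_t}\big[W_t(y)+\frac12|y-s_{t-1}|\big]$.
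2. Output the first point $x_t$ of $F_t$ on the closed segment from $x_{t-1}$ to $s_t$.

**Higher dimensions.** For $d\ge2$, we sweep through a tree of overlapping cubes. The overlaps keep the witness inside a cube for some time, and the search within its parent is restarted when this time runs out.

The parameters are a depth $J\ge1$ and positive numbers $\delta_0,\ldots,\delta_{J-1}$ with sum at most $1$. They determine the margins and periods

$$
\omega_j=\frac{\delta_j2^{-j-2}}{\sqrt d},\qquad \tau_j=\lfloor\omega_j^2L\rfloor+1.
$$

The root, at level $0$, is the ball $\{x\in\mathbb R^d:\|x\|\le2\}$. Its *pieces* are the closed cubes of a grid of side $1/(2\sqrt d)$ that meet it. The pieces of a cube are its $2^d$ subcubes of half the side. For $j<J$, the children of a level-$j$ node are its pieces, each enlarged by $\omega_j$ on every side.

Order the children of each node arbitrarily, and order each level lexicographically. A pointer starts at the first leaf, and round $t$ proceeds as follows.

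1. If $t\ge2$ and some $\tau_j$ divides $t-1$, take the smallest such $j$. Move the pointer back to the first leaf below its level-$j$ ancestor. We call this a *rewind at level $j$*.
2. Advance the pointer until its leaf meets $F_t$, and output a point of the intersection.

## 5 Analysis

We now prove the theorems. The guarantees of the algorithms in Section 4 are stated as lemmas, which are proved in the appendices.

### 5.1 Proof of Theorem 1

The upper bound follows from two lemmas, applied with $p=1$.

**Lemma 1** *Given a $K$-subroutine, the meta-algorithm is $O(KL^{p-1})$-competitive.*

**Lemma 2** *The algorithm of Section 4.2 is a $73Q$-subroutine.*

For the lower bound, fix a set $S$ of $n\ge2$ points with smallest distance $\varepsilon$, and a point $s_0\in S$. In round $t$, let $S_t=S\setminus\{s_{t-1}\}$, pick any $v_t\in S_t$, and present the $\alpha$-polyhedral function

$$
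f_t(x)=\alpha\rho(x,v_t)+2\rho(x,S_t).
$$

After the learner chooses $x_t$, let $s_t$ be a nearest point of $S_t$ to $x_t$.

Put $P=\sum_{t=1}^T\rho(s_t,s_{t-1})$. Since $s_t\ne s_{t-1}$, we have $P\ge\varepsilon T$. The triangle inequality gives

$$
P\le\rho(x_0,s_0)+\sum_{t=1}^T\big(\rho(x_t,x_{t-1})+2\rho(x_t,S_t)\big),
$$

so the learner pays at least $P-\rho(x_0,s_0)$.

Consider $n-1$ comparators that occupy the points of $S_t$ in round $t$. To pass from $S_t$ to $S_{t+1}$, the one at $s_t$ moves to $s_{t-1}$ and the others stay. Their combined movement after the first round is at most $P$. Hence, apart from its first move, one of them pays at most

$$
\frac P{n-1}+\alpha\operatorname{diam}(S)\,T\le\Big(\frac2n+\alpha\Delta(S)\Big)P.
$$

Letting $T\to\infty$, the ratio is at least

$$
\Big(\frac2n+\alpha\Delta(S)\Big)^{-1}\ge\frac13\min\Big(n,\frac1{\alpha\Delta(S)}\Big).
$$

Since every ratio is at least $1$, we obtain $\mathrm{CR}_{\rm poly}(\mathcal X,\alpha)\ge Q/3$. ∎

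### 5.2 Proof of Theorem 2

Comparing volumes gives $|S|\le(2\Delta(S)+1)^d\le(3\Delta(S))^d$. A minimum is at most a weighted geometric mean, so

$$
\min\Big(|S|,\frac1{\alpha\Delta(S)}\Big)\le|S|^{1/(d+1)}\big(\alpha\Delta(S)\big)^{-d/(d+1)}\le3\alpha^{-d/(d+1)}.
$$

The upper bound now follows from Theorem 1.

If $\mathcal X$ has nonempty interior, rescale it to contain a unit ball, and set $\varepsilon=\alpha^{1/(d+1)}$. A maximal $\varepsilon$-separated subset of this ball has at least $\varepsilon^{-d}>1$ points, and its aspect ratio is at most $2/\varepsilon$. Thus $Q\ge\frac12\alpha^{-d/(d+1)}$, and the bound $Q/3$ from Section 5.1 applies. ∎

### 5.3 Proof of Theorem 3

We need the guarantees of the two subroutines in Section 4.3.

**Lemma 3** *The algorithm for the line is an $O(1)$-subroutine.*

**Lemma 4** *For $d\ge2$, the sweep finds a point of $F_t$ in every round of a feasible sequence. Its switching cost is*

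$$
O\Big(L4^{-J}+22^d\,\Gamma\sum_{j=1}^J2^{(d-2)j}\Big),\qquad\text{where }\ \Gamma=\sum_{i=0}^{J-1}\frac{2^{(2-d)i}}{\delta_i^2}.
$$

By Lemma 1, a $K$-subroutine yields the ratio $O(KL)$, where $L=\Theta(\lambda^{-1/2})$. Lemma 3 therefore settles $d=1$.

For $d=2$, take $J=\lceil\log_4L\rceil$ and $\delta_i=1/J$. Then $\Gamma=J^3$, and Lemma 4 gives $K=O(J^4)$.

For $d\ge3$, we show that $K=O(L^{1-2/d})$ is achievable. If $L<44^d$, choosing any $x_t\in F_t$ has switching cost at most $16L\le16\cdot44^2L^{1-2/d}$. Otherwise, take

$$
J=\big\lfloor\log_2(L^{1/d}/22)\big\rfloor\ge1,\qquad \delta_i=\frac1{(i+1)(i+2)}.
$$

Then $\Gamma\le\sum_{i\ge0}2^{-i}(i+1)^2(i+2)^2=O(1)$, and

$$
22^d\sum_{j=1}^J2^{(d-2)j}\le2\,(22\cdot2^J)^d\,4^{-J}\le2L4^{-J}.
$$

Since $2^J>L^{1/d}/44$, Lemma 4 gives $K=O(L^{1-2/d})$. The ratio is $O(L^{2-2/d})=O(\lambda^{-(d-1)/d})$. ∎

### 5.4 Proof of Theorem 4

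We use the normalization (3). Translation and rescaling preserve the problem, so assume that $\mathcal X$ contains the closed ball of radius $5$ around the origin. Given $r\in(0,1]$, the adversary uses two kinds of rounds.

- In an *idle round*, it presents $f_t(x)=\lambda\|x\|^2$.
- In an *attack*, let $D_t$ be the open ball of radius $r$ around $x_{t-1}$. The adversary picks $v_t\notin D_t$ in the closed unit ball, and presents
$$
f_t(x)=\lambda\|x-v_t\|^2+\max\big(0,\ r-\|x-x_{t-1}\|\big)^2.
$$

In an attack, the learner pays at least $\min_{a\ge0}[a^2+\max(0,r-a)^2]=r^2/2$. A comparator that stays within distance $5$ of the origin, and avoids $D_t$ in each attack, has hitting cost at most $36\lambda$ per round.

The adversary repeats an *epoch* many times. In each epoch, our comparator can start anywhere in the unit ball, and it ends in the unit ball. Its initial move from $x_0$ is a one-time cost. Thus, the ratio of the costs per epoch is a lower bound on the competitive ratio.

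**The cases $d=1$ and $d\ge3$.** An epoch has $L$ idle rounds followed by $N\le L$ attacks, with $r=(2N)^{-1/d}$. The balls $D_t$ cover at most half of the volume of the unit ball. During the idle rounds, the comparator moves at constant speed to an uncovered point, and then stays there. It pays at most $4/L+72\lambda L\le292/L$.

The learner pays at least $Nr^2/2\ge N^{1-2/d}/8$, so the ratio is $\Omega(LN^{1-2/d})$. Take $N=1$ for $d=1$, and $N=L$ for $d\ge3$.

**The case $d=2$.** Here the attacks will have enough area to cover the unit disc many times, and the comparator will survive by making short detours. We may assume $\lambda\le1/16$, since every ratio is at least $1$. Let $h\ge1$ be the largest integer with $h4^h\le\lambda^{-1/2}$, and set

$$
N=4^h,\qquad \kappa=h^{1/4},\qquad r=\sqrt{\kappa/N},\qquad \delta=\frac{4\kappa}h,\qquad w_j=\delta r2^j.
$$

A *phase* of height $0$ is one attack. A phase of height $j\ge1$ consists of $4^j$ idle rounds, four phases of height $j-1$, and another $4^j$ idle rounds. An epoch consists of $hN$ idle rounds followed by one phase $I^*$ of height $h$. It has $N$ attacks and at most $4hN$ rounds. The learner pays at least $Nr^2/2=\kappa/2$ per epoch.

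For a phase $I$, let $U_I$ be the union of its discs $D_t$. Let $I_j(t)$ be the phase of height $j$ containing attack $t$. Call $x\in D_t$ *trapped at $t$* if, for every $j=1,\ldots,h$, the closed disc of radius $w_j$ around $x$ lies in $U_{I_j(t)}$. Let $C_I$ be the set of points trapped at some attack of $I$, which is an open set.

We first show that the area $|C_{I^*}|$ is small. For a phase $I$ of height $j\ge1$, define the ring

$$
A_I=\{x:\ w_{j-1}\le\operatorname{dist}(x,C_I)<w_j\},
$$

which is empty if $C_I$ is empty. By the definition of trapping, $A_I\subseteq U_I$.

The planar Brunn–Minkowski inequality states that $|G+H|^{1/2}\ge|G|^{1/2}+|H|^{1/2}$ for nonempty bounded open sets (Gardner, 2002). When $C_I\ne\emptyset$, apply it to $G=\{x:\operatorname{dist}(x,C_I)<w_{j-1}\}$ and the open disc $H$ of radius $w_j/2$ around the origin. Since $|C_I|\le|U_I|\le\pi r^24^j$, we obtain

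$$
|A_I|\ge w_j\sqrt{\pi|C_I|}\ge\delta|C_I|. \tag{7}
$$

This also holds when $C_I=\emptyset$.

For a fixed attack $t$, the rings $A_{I_1(t)},\ldots,A_{I_h(t)}$ are pairwise disjoint. Indeed, $\operatorname{dist}(x,C_{I_j(t)})$ is nonincreasing in $j$, whereas the intervals $[w_{j-1},w_j)$ are disjoint and increasing. Also, at each height, the sets $C_I$ cover $C_{I^*}$. Summing (7) over all phases of positive height gives

$$
h\delta|C_{I^*}|\le\sum_I|A_I|\le\sum_t\sum_{j=1}^h|A_{I_j(t)}\cap D_t|\le\sum_t|D_t|=\pi\kappa.
$$

Hence $|C_{I^*}|\le\pi/4$. By Markov's inequality, the points lying in more than $4\kappa$ of the discs $D_t$ also have area at most $\pi/4$. So the unit disc contains a point $x$ that is never trapped and lies in at most $4\kappa$ discs.

The comparator moves to $x$ during the first $hN$ rounds, at switching cost at most $4/(hN)$. For each attack $t$ with $x\in D_t$, choose a height $j\ge1$ such that some point within $w_j$ of $x$ lies outside $U_{I_j(t)}$. Among the chosen phases $I_j(t)$, keep those that are maximal under inclusion. They are disjoint, there are at most $4\kappa$ of them, and they contain every attack that covers $x$.

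In each kept phase $I$, the comparator walks at constant speed to the corresponding point outside $U_I$ during the opening idle rounds. It waits there, and returns to $x$ during the closing idle rounds. At all other times it stays at $x$. In this way it avoids every attack. It also stays within distance $5$ of the origin, because $w_h=4h^{-5/8}\le4$.

A detour at height $j$ costs at most $2w_j^2/4^j=2\delta^2r^2$. Using $\lambda\le(hN)^{-2}$ and $\kappa^4=h$, the comparator's cost per epoch is at most

$$
\frac4{hN}+8\kappa\delta^2r^2+144\lambda hN\le\frac4{hN}+\frac{128\kappa^4}{h^2N}+\frac{144}{hN}=\frac{276}{hN}.
$$

The ratio is therefore at least $h^{1/4}\cdot hN/552$. By the choice of $h$, we have $hN>\lambda^{-1/2}/8$ and $h=\Theta(\log\frac1\lambda)$, which completes the proof. ∎

### 5.5 Proof of Theorem 5

We use (3), and rescale so that the segment is identified with $[0,1]$. Suppose a memoryless algorithm is $c$-competitive. Fix $\varepsilon\in(0,1)$ and $T$. For $s\in\{0,\varepsilon\}$, define

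$$
g_s(x)=\mu\rho(x,s)^p+M\,\mathbf 1[x\ne s],\qquad h_s(x)=\mu\rho(x,1)^p+M\,\mathbf 1[x\notin\{s,1\}].
$$

On sequences of at most $2T+1$ such functions, the cost of following the minimizers is bounded independently of $M$. So for large $M$, the algorithm never pays $M$ on these sequences. In particular, it answers $g_s$ with $s$, and $h_s$ with $s$ or $1$.

Suppose it answers $h_\varepsilon$ with $\varepsilon$ when at $0$, and $h_0$ with $0$ when at $\varepsilon$. Present $g_0$, followed by $T$ copies of $(h_\varepsilon,h_0)$. The algorithm pays at least $2T\varepsilon^p$. A comparator that visits $0$ and then stays at $1$ pays an amount independent of $T$. This is impossible for large $T$.

Hence, for some labeling $\{s,s'\}=\{0,\varepsilon\}$, the algorithm answers $h_{s'}$ with $1$ when at $s$. Present $g_s$, followed by $T$ copies of $(h_{s'},g_s)$. The algorithm pays at least $2T(1-\varepsilon)^p$. After its first move, a comparator alternating between $s$ and $s'$ pays at most $T(\mu+2\varepsilon^p)$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $c\ge2/\mu$. ∎

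## 6 Conclusion and Future Work

We have determined, up to absolute constants, the optimal deterministic competitive ratio for polyhedral functions in every metric space, and for quadratic growth functions in every dimension other than two. In each fixed dimension, the naive approach loses a polynomial factor, and recovering this factor requires memory.

Several questions remain.

1. In the plane, our lower and upper bounds have logarithmic exponents $1/4$ and $4$. We do not know the correct exponent.
2. Our adversaries react to the learner's position, so the lower bounds do not cover randomized algorithms against oblivious inputs.
3. It would be interesting to find an analogue of (2) that characterizes the ratio under quadratic growth on an arbitrary domain.

## Appendix A. Proof of Lemma 1

Feasibility is preserved by increasing $R$ and by taking prefixes. Thus $R_t$ is nondecreasing within a block, and the subroutine is only run on feasible sequences.

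If $R_t=0$, then for arbitrarily small $R$ there is a point $u$ with $\rho(z_k,u)\le2R$ and $\mu\rho(u,v_t)^p\le R^p$. Hence $z_k=v_t$, and the learner has no hitting cost in that round.

Let $\bar R_k$ be the last value of $R_t$ in block $k$. The rounds of this block with a given value $R_t=R>0$ form an interval. Their hitting costs and the moves between them cost at most $KR^p$. The move into this interval costs at most $(20R)^p$, unless it is the first move of the block. Summing over the powers of two $R\le\bar R_k$, block $k$ costs the learner at most

$$
2(K+20^p)\bar R_k^p+\big(10\bar R_{k-1}+\rho(z_{k-1},z_k)+10\bar R_k\big)^p, \tag{8}
$$

where $z_0=x_0$ and $\bar R_0=0$.

Fix a comparator, let $c_k$ be its cost in block $k$, and put $b_k=(L^{p-1}c_k)^{1/p}$, with $b_0=b_{-1}=0$. By Hölder's inequality, it travels at most $b_k$ in block $k$. In a complete block, (3) and Jensen's inequality also give

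$$
\frac1L\sum_{t\in\text{block }k}\rho(u_t,v_t)\le\Big(\frac{c_k}{\mu L}\Big)^{1/p}\le b_k.
$$

Let $y_k=u_{(k-1)L}$. For $k\ge2$, the average distance from $y_k$ to the minimizers of block $k-1$ is therefore at most $2b_{k-1}$. The minimizer nearest to $y_k$ has average distance at most $4b_{k-1}$ to them, and so does $z_k$. Consequently,

$$
\rho(z_k,y_k)\le6b_{k-1},
$$

which also holds for $k=1$.

It follows that the comparator is a witness in block $k$ for every positive $R\ge6b_{k-1}+b_k$. Hence

$$
\bar R_k\le12b_{k-1}+2b_k,\qquad \rho(z_{k-1},z_k)\le6b_{k-2}+7b_{k-1}.
$$

Substituting into (8) and summing over $k$, the learner pays $O(K)\sum_kb_k^p=O(KL^{p-1})\sum_kc_k$. ∎

## Appendix B. Proof of Lemma 2

Consider a finite subset of $B(z,2R)$ with at least two points and pairwise distances above $\varepsilon$. Its aspect ratio is less than $4R/\varepsilon=1/(\alpha Q)$, so by (2) it has at most $Q$ points. Thus $|S|\le Q$. By maximality, every point of $B(z,2R)$ is within $\varepsilon$ of $S$. Since $\varepsilon\le4R$, all outputs lie in $B(z,10R)$.

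We first bound $W_n$ by following a witness with a path in $S$. Start at $z$, and stay in place while the witness is within $2\varepsilon$. Otherwise, jump to a point of $S$ within $\varepsilon$ of the witness.

At each jump, the witness has traveled some distance $\ell>\varepsilon$ since the previous jump, or since its start at $z$. The jump has length at most $\ell+2\varepsilon\le3\ell$. So the path has length at most $6R$, and its hitting cost under $g_1,\ldots,g_n$ is at most $R$. As $\operatorname{diam}(S)\le4R$, we get $\max_sW_n(s)\le11R$.

Each $W_t$ is $1$-Lipschitz, and hence $W_t\ge W_{t-1}$. Therefore

$$
\sum_{t=1}^n\max_{s\in S}\big(W_t(s)-W_{t-1}(s)\big)\le\sum_{s\in S}W_n(s)\le11QR. \tag{9}
$$

The minimum defining $W_t(s_t)$ is attained at $s'=s_t$. Otherwise, some $s'\ne s_t$ would satisfy $W_t(s')\le W_t(s_t)-\rho(s',s_t)$, contradicting (5). Thus $g_t(s_t)=W_t(s_t)-W_{t-1}(s_t)$, and (9) gives $\sum_tg_t(s_t)\le11QR$.

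Comparing $s_t$ with $s_{t-1}$ in (5) yields

$$
\tfrac12\rho(s_t,s_{t-1})\le\big[W_t(s_{t-1})-W_{t-1}(s_{t-1})\big]+\big[W_{t-1}(s_{t-1})-W_t(s_t)\big].
$$

The second bracket telescopes to a nonpositive number, so (9) gives $\sum_t\rho(s_t,s_{t-1})\le22QR$.

Finally, replacing $s_t$ by $x_t$ adds at most $5\varepsilon$ per round, and $5\varepsilon L\le40QR$. The total cost is at most $73QR$. ∎

## Appendix C. Proof of Lemma 3

Rounding the witness to the finite sets $F_t$ gives a path from $0$ of length at most $4$. Hence $0\le W_t\le8$ on $[-2,2]$. Each $W_t$ is $1$-Lipschitz, so $W_t\ge W_{t-1}$, with equality on $F_t$. In particular, $W_t(x)=\min_{y\in F_t}[W_t(y)+|x-y|]$. This identity justifies the second equality in the definition

$$
E_t(x)=\min_{y\in F_t}\big[W_t(y)+\tfrac12|x-y|\big]=\min_{y\in\mathbb R}\big[W_t(y)+\tfrac12|x-y|\big],
$$

and it also gives

$$
W_t(x)\ge E_t(x)+\tfrac12\operatorname{dist}(x,F_t). \tag{10}
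$$

The function $E_t$ is $\frac12$-Lipschitz, nondecreasing in $t$, and between $0$ and $8$ on $[-2,2]$. Since $s_t$ attains $E_t(s_{t-1})$, the Lipschitz property implies

$$
E_t(x)=W_t(s_t)+\tfrac12|x-s_t|\quad\text{for all $x$ on the closed segment from $s_{t-1}$ to $s_t$}. \tag{11}
$$

Fix $y\in[-2,2]$ outside the finite set $\{0\}\cup\bigcup_tF_t$. Let $t_1<\cdots<t_k$ be the rounds in which $y$ lies between $x_{t-1}$ and $x_t$, and let $a_i=\operatorname{dist}(y,F_{t_i})$. The guide $s_{t_i}$ is on the same side of $y$ as $x_{t_i}$, and these sides alternate with $i$. We claim that

$$
E_{t_{i+2}}(y)\ge E_{t_i}(y)+a_i/5\qquad\text{for } i\le k-2. \tag{12}
$$

Put $b=a_i/5$. First, suppose $|s_t-y|\le b$ for some $t\in[t_i,t_{i+2}]$. By (11), $E_t(s_t)=W_t(s_t)$. Using (10), we obtain

$$
E_t(y)\ge W_t(s_t)-\frac b2\ge W_{t_i}(y)-\frac{3b}2\ge E_{t_i}(y)+\frac{a_i}2-\frac{3b}2=E_{t_i}(y)+b.
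$$

Otherwise, the guide jumps over the whole interval $[y-b,y+b]$ in some round $t\in(t_i,t_{i+1}]$. It jumps over it in the opposite direction in some round $t'\in(t_{i+1},t_{i+2}]$. By (11), $E_{t'}-E_t$ is affine on this interval, with slope $1$ or $-1$. It is also nonnegative, so its value at $y$ is at least $b$. In both cases, monotonicity in time gives (12).

Summing (12) separately over odd and even $i$, and using $a_i\le4$ for the last two terms, we get $\sum_ia_i\le2\cdot5\cdot8+8=88$.

The open interval between $x_{t-1}$ and $x_t$ contains no point of $F_t$. So the integral of $\operatorname{dist}(y,F_t)$ over it is at least $|x_t-x_{t-1}|^2/4$. Integrating the bound on $\sum_ia_i$ over $y\in[-2,2]$ yields

$$
\sum_{t=1}^n|x_t-x_{t-1}|^2\le4\cdot4\cdot88.
$$

The hitting cost is at most $1$, and the lemma follows. ∎

## Appendix D. Proof of Lemma 4

We begin with the geometry of the tree. By induction, a cube at level $j\ge1$ has side $2^{-j}(1+\sum_{i<j}\delta_i)/\sqrt d$, and hence diameter at most $2^{1-j}$. Its descendants lie in its enlargement by $\sum_{i\ge j}\omega_i\le2^{-j-2}/\sqrt d$ on every side. Therefore

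$$
\text{two outputs whose leaves share a level-$j$ ancestor are at distance at most }2^{2-j}. \tag{13}
$$

This also holds for $j=0$, because all outputs have norm at most $2$.

The pieces of the root lie in a ball of radius $5/2$, whose volume is at most $(5/2)^d(2\pi e/d)^{d/2}$. So there are at most $(5\sqrt{2\pi e})^d\le21^d$ of them. It follows that any level-$i$ node has at most $11^d2^{d(j-i)}$ descendants at level $j$.

Next, we show that the sweep never runs out of leaves. For the analysis, we maintain a root-to-leaf path whose nodes all contain the witness. In round $1$, descend from the root, each time choosing a child whose piece contains $u_1$. In a round $t$ with a rewind at level $j$, keep the nodes at levels up to $j$, and choose the others again in the same way using $u_t$.

A node at level $j+1$ chosen in round $s$ is chosen again by round $s+\tau_j$. Until then, (6) gives

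$$
\|u_t-u_s\|\le\sqrt{(\tau_j-1)/L}\le\omega_j,
$$

so the node still contains $u_t$. Thus the path is well defined, and its leaf meets $F_t$ in every round.

The pointer is never beyond this leaf. This holds initially. At a rewind at level $j$, the pointer's level-$j$ ancestor is no later than the level-$j$ node of the path, which is kept. So the pointer moves to a leaf no later than the new leaf of the path. When the pointer advances, it stops at that leaf or earlier.

It remains to bound the cost. For $1\le j\le J$, number the level-$j$ nodes in order, and track the number of the pointer's level-$j$ ancestor. This number decreases only at rewinds at levels $i<j$, each time by at most $11^d2^{d(j-i)}$. There are at most $L/\tau_i\le\omega_i^{-2}=16d\,4^i/\delta_i^2$ rewinds at level $i$. So the total decrease is at most $16d\,11^d2^{dj}\Gamma$.

The total increase exceeds the total decrease by at most $11^d2^{dj}$. Since $\Gamma\ge1$ and $d\le2^d$, the number $M_j$ of rounds in which the level-$j$ ancestor changes satisfies

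$$
M_j\le33\cdot22^d\,2^{dj}\,\Gamma.
$$

By (13), a round in which the leaf is unchanged has switching cost at most $4^{2-J}$. If instead $j$ is the smallest level at which the ancestor changes, the cost is at most $4^{3-j}$. Hence

$$
\sum_{t=2}^n\|x_t-x_{t-1}\|^2\le16L4^{-J}+\sum_{j=1}^J4^{3-j}M_j=O\Big(L4^{-J}+22^d\,\Gamma\sum_{j=1}^J2^{(d-2)j}\Big).\qquad∎
$$
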